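\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\PLD}[2]{\mathrm{PLD}(#1\Vert #2)}
\newcommand{\Ren}[3]{\mathrm{R}_{#1}(#2\Vert #3)}
\newcommand{\dif}{\,\mathrm{d}}

\title{Limits of Adaptive Composition\\ from Marginal Privacy Loss Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact composition theorems for differential privacy multiply the Laplace transforms of privacy loss distributions (PLDs). Under adaptivity the losses are dependent, and these theorems assume a privacy bound after every history. We determine what can be proved from the marginal PLD of each step alone. For every mutually absolutely continuous pair of distributions, symmetric or not, we give a formula for the worst $k$-fold composition whose steps all have that pair's PLD. The formula is the usual R\'enyi conversion with an order that varies along the tail. We prove it as an upper bound and construct compositions that attain it to first order in $\log(1/\del)$. For many small Gaussian steps with total loss variance $\tau$, the optimal guarantee is $\eps=(C+o(1))\log(1/\del)$, where $C-\log(1+C)=\tau$, whereas convolution predicts $\sqrt{2\tau\log(1/\del)}$. For subsampled Gaussian steps, the optimal $\eps$ can exceed every power of $\log(1/\del)$.
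\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential privacy (DP)~\cite{dmns} limits how much the output distribution of an algorithm can depend on one record. Most private algorithms proceed in steps, each of which sees the earlier outputs, so their analysis rests on composition theorems. The sharpest of these describe a step by a function, such as its privacy profile~\cite{bbg}, trade-off curve~\cite{drs}, R\'enyi curve~\cite{mironov} or privacy loss distribution (PLD)~\cite{sommer}.

Chourasia, Javaid and Sikdar~\cite{cjs} relate profiles, R\'enyi curves and PLDs through the Laplace transform, and obtain an exact composition formula by multiplying transforms. They observe that adaptivity makes the losses $Z_1,\dots,Z_k$ of the steps dependent, so the total loss need not follow the convolution of their PLDs. To cover adaptive steps, they assume that one curve bounds the profile of a step after \emph{every} history~\cite[Lemma~4.4]{cjs}, following Zhu, Dong and Wang~\cite{zdw}.

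In this paper, we ask how much of the theorem survives without that assumption. The marginal law of $Z_i$ encodes exactly the \emph{average} of the profile of step $i$ over histories. Averages are what one can estimate by rerunning an algorithm, and they can be far smaller than the worst case~\cite{thudi}. Suppose that we know all $k$ marginal laws exactly. What is the best guarantee for the composition?

The answer resembles the standard R\'enyi accountant. Write $\ell=\log(1/\del)$. If $q_\rho$ is the largest order at which every step is $(q,\rho)$-R\'enyi DP, that accountant reports
\begin{equation}
  \eps=\inf_{\rho\ge0}\Big\{k\rho+\frac{\ell}{q_\rho-1}\Big\}.
\end{equation}
We show that when only the marginals are known, the right expression is
\begin{equation}
  \label{eqn:intro}
  \Psi_k(\ell)=\inf_{\rho\ge0}\Big\{k\rho+\int_0^{\ell}\frac{\dif u}{q_\rho(u)-1}\Big\}.
\end{equation}
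To find $q_\rho(u)$, read the values of $\eps$ at $\del=e^{-u}$ from the one-step profile in both directions, form the randomized response with these two parameters, and take the largest order at which its R\'enyi divergence is at most $\rho$. Our findings are as follows.

\begin{enumerate}
  \item Every adaptive composition with the given marginals has $\eps$ at most $\Psi_k(\ell)$, up to a small additive term and a polynomial factor in $\del$ (Theorem~\ref{thm:upper}). Conversely, some composition has exactly these marginals, in both directions, and attains $\Psi_k(\ell)$ (Theorem~\ref{thm:lower}). The bounds match up to a factor $1+o(1)$ in $\ell$ whenever $\ell\gg\log(2k/T)$, where $T$ is the total variation distance of one step. No tail, smoothness or symmetry condition is needed.

  \item A main motivation for functional notions in~\cite[Section~4]{cjs} is that composing point guarantees loses an unbounded factor. We show that this advantage depends on having a bound after every history. The whole marginal PLD improves on one point guarantee per direction by at most a factor $2+o(1)$ in $\log(1/\del)$ (Corollary~\ref{cor:point}).

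  \item For Gaussian marginals with total loss variance $\tau$, we find the optimal constant under the sole condition $1\ll\ell\ll k$:
  \begin{equation}
    \eps=(C+o(1))\log(1/\del),\qquad\text{where}\qquad C-\log(1+C)=\tau
  \end{equation}
  (Theorems~\ref{thm:gauss_upper} and~\ref{thm:gauss_lower}). The Laplace transform of each step is entire, but that of the composition is uniformly bounded at R\'enyi orders $1<q<1+1/C$ and at no order $q>1+1/C$.

  \item For the subsampled Gaussian mechanism with sampling rate $k^{-1/2}$ and noise multiplier $1/\mu$, the optimal $\eps$ is $\exp((1+o(1))\mu\sqrt{2\ell})$ when $\log k\ll\ell\ll\log^2k$. Convolution gives at most $\ell+O(1)$. Symmetrizing the profile, which~\cite[Section~5]{cjs} advises against, doubles this exponent (Theorem~\ref{thm:subsampling}).
\end{enumerate}

\textbf{Related work:} The closest result in privacy is the composition theorem of Thudi et al.~\cite{thudi}. It bounds the R\'enyi divergence of a composition by exponential moments, over histories, of the per-step divergences. Its proof applies H\"older's inequality with a fixed exponent and changes the order at each step. Our Gaussian upper bound uses their step with varying exponents, in the spirit of Gross's proof of hypercontractivity~\cite{gross}. Triastcyn and Faltings~\cite{bayes} also compose averaged moments, averaging over the data. To our knowledge, no matching upper and lower bounds were known in terms of marginal PLDs. Privacy filters~\cite{fz,regehr,tran} allow history-dependent guarantees but enforce a budget on every path. Yang et al.~\cite{yang} study a different summary, which lists the possible conditional pairs and discards their probabilities.

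In probability theory, Lesigne and Voln\'y~\cite{lv} and Fan, Grama and Liu~\cite{fgl} bound the tails of martingales under unconditional exponential moments, and Rio~\cite{rio} proves related moment bounds. These works already show that sub-Gaussian increments can have a sum with only exponential tails, so the \emph{order} $\log(1/\del)$ in our third finding is to be expected. The tail bounds leave a constant factor open in the exponent: \cite[Theorem~2.1]{fgl} has $1/16$ in the upper bound and $3$ in the example. That example multiplies independent signs by one random magnitude, which cannot reach our constant (Remark~\ref{rem:frozen}). The extremal role of randomized response comes from~\cite{kov,ddr}, and our chord bound adapts Hoeffding's convexity argument~\cite{hoeffding}.

\textbf{Paper structure:} Section~\ref{sec:prelim} collects the facts we use. Section~\ref{sec:composition} proves the general upper and lower bounds. Section~\ref{sec:gaussian} treats Gaussian marginals, and Section~\ref{sec:subsampling} treats subsampling. Proofs omitted from the main text appear in the appendix.

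\section{Preliminaries}
\label{sec:prelim}

All output spaces are standard Borel, logarithms are natural, and $[x]_+=\max\{0,x\}$.

\subsection{Background on Differential Privacy}

\begin{definition}[Privacy loss, profile and R\'enyi divergence~\cite{sommer,bbg,mironov}]
The \emph{privacy loss} of a pair $(P,Q)$ is $Z=\log(P(Y)/Q(Y))$ with $Y\sim P$, and its law is $\PLD{P}{Q}$. For $\eps\in\R$ and $q>1$, the \emph{privacy profile} and the \emph{R\'enyi divergence} are
\begin{equation}
  \del_{P|Q}(\eps)=\E[1-e^{\eps-Z}]_+,\qquad \Ren{q}{P}{Q}=\frac{1}{q-1}\log\E\, e^{(q-1)Z}.
\end{equation}
A pair $(P',Q')$ \emph{dominates} $(P,Q)$ if $\del_{P|Q}\le\del_{P'|Q'}$ on $\R$.
\end{definition}

\begin{remark}
Profiles are continuous and non-increasing. The smallest one, $[1-e^\eps]_+$, belongs to $P=Q$. A pair is mutually absolutely continuous exactly when $\del_{P|Q}$ and $\del_{Q|P}$ both vanish at $+\infty$. The two directions are related by~\cite[Remark~2.1]{cjs}
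\begin{equation}
  \label{eqn:reversal}
  \del_{Q|P}(\eps)=1-e^\eps+e^\eps\del_{P|Q}(-\eps)=1-\E\min\{e^{-Z},e^\eps\}.
\end{equation}
For $0<\xi\le1$ we have $1-e^{-\xi}\ge\xi/2$, and hence
\begin{equation}
  \label{eqn:tail}
  \tfrac{\xi}{2}\Pr[Z\ge\eps+\xi]\ \le\ \del_{P|Q}(\eps)\ \le\ \Pr[Z\ge\eps].
\end{equation}
\end{remark}

\begin{theorem}[Blackwell~\cite{blackwell}; see also~\cite{drs,zdw}]
\label{thm:blackwell}
The pair $(P',Q')$ dominates $(P,Q)$ if and only if some Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$. In that case $\Ren{q}{P}{Q}\le\Ren{q}{P'}{Q'}$ for all $q>1$.
\end{theorem}

\subsection{Background on Randomized Response}

\begin{definition}[Asymmetric randomized response~\cite{ddr}]
For $a,b>0$, let $\RR(a,b)$ be the pair on $\{+,-\}$ whose privacy loss is $b$ at $+$ and $-a$ at $-$. Thus
\begin{equation}
  P(+)=p:=\frac{e^a-1}{e^a-e^{-b}}\ge 1-e^{-a},\qquad Q(+)=pe^{-b}.
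\end{equation}
We parametrize its R\'enyi curve by $c=1/(q-1)$ and write
\begin{equation}
  r_{a,b}(c):=c\log\big(pe^{b/c}+(1-p)e^{-a/c}\big),\qquad r_{a,b}(0):=b.
\end{equation}
By convention, $\RR(0,0)$ has $P=Q$ and $r_{0,0}=0$.
\end{definition}

\begin{lemma}
\label{lem:rr}
The function $r_{a,b}$ is continuous, convex and non-increasing on $[0,\infty)$. Its values are non-decreasing in $a$ and in $b$, and $r_{a,b+\xi}\le r_{a,b}+\xi$ for $\xi>0$.
\end{lemma}
\begin{proof}
The function $r_{a,b}$ is the perspective of a cumulant generating function, so it is convex. R\'enyi divergence increases with the order, and here it tends to $b$. Next, let $\chi$ be the affine function that agrees with $v\mapsto v^{-1/c}$ at $e^{-b}$ and $e^a$. Since $\E e^{-Z}=1$,
\begin{equation}
  \label{eqn:chord}
  e^{r_{a,b}(c)/c}=\E\chi(e^{-Z})=\chi(1).
\end{equation}
Widening the interval raises the chord of a convex function, which gives monotonicity in $a$ and $b$. Finally, increasing $b$ by $\xi$ decreases $p$, so the new loss is stochastically at most the old loss plus $\xi$.
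\end{proof}

\begin{remark}
\label{rem:symmetric}
We use three known facts about symmetric pairs, meaning pairs with $\del_{P|Q}=\del_{Q|P}$.
\begin{enumerate}
  \item[(a)] For any $(P,Q)$, the function $\max\{\del_{P|Q},\del_{Q|P}\}$ is the profile of a symmetric pair, called its \emph{symmetrization}~\cite{drs,zdw}.
  \item[(b)] The loss of a symmetric, mutually absolutely continuous pair, conditioned on $|Z|=t$, is distributed as the loss of $\RR(t,t)$. This follows from the reversal property of PLDs~\cite[Remark~3.1]{cjs}, since a profile determines its PLD.
  \item[(c)] The R\'enyi divergence of order $q>1$ of $\RR(t,t)$ is at most $qt^2/2$~\cite{bs}.
\end{enumerate}
\end{remark}

\section{Composition Theorems Under Marginal Dominance}
\label{sec:composition}

A \emph{$k$-fold adaptive composition} is a pair of joint laws $P=\prod_iP_i^\theta(y_i)$ and $Q=\prod_iQ_i^\theta(y_i)$, where $\theta=(y_1,\dots,y_{i-1})$ is the history before step $i$. Any such pair is realized by adaptive mechanisms on a one-bit dataset. The loss of step $i$ is $Z_i=\log(P_i^\theta(Y_i)/Q_i^\theta(Y_i))$. We write $S_i=Z_1+\dots+Z_i$, so that $S_k$ is the loss of $(P,Q)$. Probabilities and expectations are under $P$ unless stated otherwise.

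Applying the Laplace expression of~\cite[Theorem~3.2]{cjs} to the marginal law of $Z_i$ gives the \emph{mean profile}
\begin{equation}
  \bar\del_i(\eps):=\int_0^\infty e^{-t}\Pr[Z_i>t+\eps]\dif t=\E[1-e^{\eps-Z_i}]_+=\E_\theta\,\del_{P_i^\theta|Q_i^\theta}(\eps).
\end{equation}
Throughout this section, fix a mutually absolutely continuous \emph{base pair} $(P_*,Q_*)$ with total variation distance $T=\del_{P_*|Q_*}(0)>0$.

\begin{definition}[Marginal dominance]
A composition is \emph{marginally dominated} if $\bar\del_i\le\del_{P_*|Q_*}$ on $\R$ for all $i$. It has \emph{exact marginals} if, for all $i$, we have $Z_i\sim\PLD{P_*}{Q_*}$ under $P$ and $-Z_i\sim\PLD{Q_*}{P_*}$ under $Q$. Let $\eps_k^*(\del)$ be the least $\eps\ge0$ such that every marginally dominated $k$-fold composition has $\del_{P|Q}(\eps)\le\del$.
\end{definition}

Our upper bounds assume only marginal dominance, and our lower bounds have exact marginals. Because~\eqref{eqn:reversal} is affine in the profile, marginal dominance also gives
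\begin{equation}
  \label{eqn:mean_reverse}
  \E_\theta\,\del_{Q_i^\theta|P_i^\theta}(\eps)\le\del_{Q_*|P_*}(\eps)\quad\text{for all }\eps\in\R,
\end{equation}
where $\theta$ is still drawn from $P$.

\begin{definition}[Levels]
For a \emph{level} $u\ge0$ and a rate $\rho\ge0$, let
\begin{align}
  a(u)&:=\min\{\eps\ge0:\del_{Q_*|P_*}(\eps)\le e^{-u}\},\qquad
  b(u):=\min\{\eps\ge0:\del_{P_*|Q_*}(\eps)\le e^{-u}\},\\
  c_\rho(u)&:=\min\{c\ge0:r_{a(u),b(u)}(c)\le\rho\},
\end{align}
with $\min\emptyset=\infty$. As in~\eqref{eqn:intro}, let $\Psi_k(\ell):=\inf_{\rho\ge0}\{k\rho+\int_0^\ell c_\rho(u)\dif u\}$.
\end{definition}

The functions $a$ and $b$ are finite and non-decreasing. Both vanish when $e^{-u}\ge T$, and both are positive otherwise. By Lemma~\ref{lem:rr}, $c_\rho$ is non-decreasing and $\Psi_k(\ell)\le kb(\ell)$. Since $\del_{Q_*|P_*}(\eps)\ge T-(e^\eps-1)$ for $\eps\ge0$,
\begin{equation}
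  \label{eqn:floor}
  u\ge\log(2/T)\quad\implies\quad e^{a(u)}-1\ge T/2\quad\text{and}\quad 1-e^{-a(u)}\ge T/3.
\end{equation}

\begin{theorem}[Composition from marginals]
\label{thm:upper}
For all $\ell\ge1$ and $0<\gamma\le1$, every marginally dominated $k$-fold composition satisfies
\begin{equation}
  \label{eqn:upper}
  \del_{P|Q}\big(\Psi_k(\ell)+\gamma\big)\le\frac{160\,k^2\ell}{T\gamma}\,e^{-\ell}.
\end{equation}
\end{theorem}

The proof replaces the single exponential of a Laplace transform by a minimum of exponentials, one for each level. As the accumulated loss grows, the active exponential has a lower order and tolerates larger steps. A step too large for the current level may raise the potential to about $e^j$ for a higher level $j$. The marginal assumption allows such a step with probability only about $e^{-j}$.

\begin{proof}
Let $j_0=\lceil\log(2/T)\rceil\ge1$ and $L=\lfloor\ell\rfloor-1$. If $L<j_0$, then $e^{-\ell}>T/(2e^2)$ and the right side of~\eqref{eqn:upper} exceeds $1$. So assume $L\ge j_0$.

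\textbf{The potential.} Fix $\eta>0$ and a rate $\rho$ with $\int_0^\ell c_\rho<\infty$. Put $\xi=\gamma/k$ and $\rho'=\rho+\xi$. For $j_0\le j\le L$, set
\[
  a_j=a(j),\qquad b_j=b(j)+\xi,\qquad c_j=c_\rho(j)+\eta,\qquad x_j=c_{j_0}+\dots+c_j.
\]
These are finite, and $r_{a_j,b_j}(c_j)\le\rho'$ by Lemma~\ref{lem:rr}. Define
\[
  W_j(x)=\exp\Big(j+\frac{x-x_j}{c_j}\Big),\qquad W=\min\{W_{j_0},\dots,W_L,e^L\}.
\]
The slopes $1/c_j$ are non-increasing, and $W_j(x_{j-1})=W_{j-1}(x_{j-1})$. Hence $W=W_{j_0}$ on $(-\infty,x_{j_0}]$, $W=W_j$ on $[x_{j-1},x_j]$ for $j>j_0$, and $W=e^L$ on $[x_L,\infty)$. In particular, $W(0)=e^{j_0-1}\le2/T$.

\textbf{One step.} We claim that for every $x\in\R$ and every pair $(P',Q')$ with loss $Z$,
\begin{equation}
  \label{eqn:onestep}
  \E\,W(x+Z-\rho')\le W(x)+\frac1T\sum_{j=j_0}^Le^j\Big(2\,\del_{Q'|P'}(a_j)+3e\Pr[Z>b_j]\Big).
\end{equation}
This is clear if $x\ge x_L$. Otherwise, choose $j$ with $x\le x_j$ and $W(x)=W_j(x)\le e^j$.

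First consider the event $Z\le b_j$. Let $\chi$ be the affine function that agrees with $v^{-1/c_j}$ at $e^{-b_j}$ and $e^{a_j}$, and let $-\kappa<0$ be its slope. By~\eqref{eqn:chord}, $\chi(1)\le e^{\rho'/c_j}$. Since $\chi(e^{a_j})>0$, we have $\kappa\le\chi(1)/(e^{a_j}-1)\le2\chi(1)/T$ by~\eqref{eqn:floor}. The function $\chi(\min\{v,e^{a_j}\})$ is positive for all $v\ge0$, and it is at least $v^{-1/c_j}$ for $v\ge e^{-b_j}$. Using $W\le W_j$ and then~\eqref{eqn:reversal},
\begin{align*}
  \E\big[W(x+Z-\rho');\,Z\le b_j\big]
  &\le W(x)\,e^{-\rho'/c_j}\,\E\chi\big(\min\{e^{-Z},e^{a_j}\}\big)\\
  &=W(x)\,e^{-\rho'/c_j}\big(\chi(1)+\kappa\,\del_{Q'|P'}(a_j)\big)\\
  &\le W(x)+\frac{2e^j}{T}\del_{Q'|P'}(a_j).
\end{align*}
On the event $Z>b_j$, let $n\in\{j,\dots,L\}$ be the largest index with $Z>b_n$. If $n=L$, then $W\le e^n$. Otherwise $Z\le b_{n+1}$ and $x\le x_{n+1}$, so
\[
  W(x+Z-\rho')\le W_{n+1}(x_{n+1}+b_{n+1}-\rho')=e^{n+1}e^{(b_{n+1}-\rho')/c_{n+1}}\le\frac{3e^{n+1}}{T}.
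\]
The last inequality holds because $\RR(a_{n+1},b_{n+1})$ has $pe^{b_{n+1}/c_{n+1}}\le e^{\rho'/c_{n+1}}$ and $p\ge T/3$. Summing over $n$ proves~\eqref{eqn:onestep}.

\textbf{Averaging over histories.} Apply~\eqref{eqn:onestep} to $(P_i^\theta,Q_i^\theta)$ with $x=S_{i-1}-(i-1)\rho'$, which is almost surely finite by marginal dominance. The error term does not involve $x$, so its mean depends only on the marginal law of $Z_i$. By~\eqref{eqn:mean_reverse} and~\eqref{eqn:tail},
\[
  \E_\theta\,\del_{Q_i^\theta|P_i^\theta}(a_j)\le e^{-j},\qquad \Pr[Z_i>b_j]\le\frac2\xi\,\bar\del_i(b(j))\le\frac{2e^{-j}}{\xi}.
\]
Each step therefore adds at most $L(2+6e/\xi)/T\le19L/(T\xi)$ to the expected potential. It follows that
\[
  e^L\Pr[S_k\ge k\rho'+x_L]\le\E\,W(S_k-k\rho')\le\frac2T+\frac{19kL}{T\xi}\le\frac{21k^2L}{T\gamma}.
\]
Monotonicity of $c_\rho$ and $L+1\le\ell$ give $k\rho'+x_L\le k\rho+\int_0^\ell c_\rho+\gamma+L\eta$. Also $21e^{-L}\le21e^2e^{-\ell}\le160e^{-\ell}$. Now apply~\eqref{eqn:tail}, let $\eta\to0$, and take the infimum over $\rho$, using the continuity of $\del_{P|Q}$.
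\end{proof}

\subsection{Tightness: Staircase Compositions}

The next theorem shows that $\Psi_k$ cannot be improved to first order, even if the marginals are known exactly under both hypotheses.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let $\Lambda=\log(3(k+1)^2/T)$. For every $\ell>0$, there is a $k$-fold composition with exact marginals such that, for all $0<\gamma\le1$,
\begin{equation}
  \del_{P|Q}\big(\Psi_k(\ell)-\gamma\big)\ge\gamma\exp\big(-\ell-3\sqrt{\ell\Lambda}-4\Lambda\big).
\end{equation}
\end{theorem}

The marginal constraint permits a step of level $u$ with probability $e^{-u}$. Our construction spends this allowance on histories that have already leaked a lot. As these histories become rarer, it can afford larger steps on them.

We use \emph{public coins}, which have the same law under $P$ and $Q$ and are released with the first output. Call a composition \emph{gated} if each step $i$ runs a fixed pair $\RR(a_i,b_i)$ on an event $A_i$, determined by the coins and the earlier outputs, and is \emph{idle} (outputs a constant) otherwise. We also require $Q(A_i)\le P(A_i)$. The following two lemmas are proved in Appendix~\ref{app:composition}.

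\begin{lemma}[From dominance to exact marginals]
\label{lem:complete}
If a gated composition $(P,Q)$ is marginally dominated, then there is a composition $(P',Q')$ of the same length with exact marginals and $\del_{P'|Q'}\ge\frac T4\,\del_{P|Q}$. If $a_i=b_i$ for all $i$, the factor $T/4$ can be replaced by $1/2$.
\end{lemma}

\begin{lemma}[Reverse Chernoff bound]
\label{lem:block}
Let $a,b,h>0$ and let $n\ge0$ be an integer. With probability at least $pe^{-h}/(n+1)^2$, the total loss of $n$ independent runs of $\RR(a,b)$ is at least $\inf_{c\ge0}\{n\,r_{a,b}(c)+hc\}$.
\end{lemma}

\begin{definition}[Staircase]
\label{def:staircase}
A \emph{staircase with spacing $H$} runs consecutive blocks of steps. Each block has a length, a randomized response pair and a threshold. An \emph{active} block runs its pair independently at each step, and \emph{passes} if its total loss reaches its threshold. An inactive block is idle. Every block except possibly the last must pass with probability at least $e^{-H}$ when active. A public coin activates block $1$ with probability $e^{-H}$. Block $j+1$ is active if block $j$ is active, block $j$ passes, and another public coin succeeds. The bias of this coin is chosen so that block $j+1$ is active with probability exactly $e^{-(j+1)H}$ under $P$.
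\end{definition}

A staircase is gated, because passing is monotone in the number of outputs $+$, and $Q(+)\le P(+)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lceil\sqrt{\ell/\Lambda}\,\rceil$, $h=\ell/m$ and $H=h+\Lambda$. For $1\le j\le m+1$, block $j$ uses the pair $\RR(a(jH),b(jH))$, whose R\'enyi curve we denote by $r_j$. By~\eqref{eqn:floor}, each of these pairs has $p\ge T/3$.

\textbf{Block lengths.} For real $n\ge0$, let $G_j(n)=\inf_{c\ge0}\{n\,r_j(c)+hc\}$. Let $(n_1,\dots,n_m)$ range over the compact set of non-negative real vectors with sum $k$. The function $\sum_{j\le m}(n_jr_j(c_j)+hc_j)$ is affine in $(n_j)$, and convex and continuous in $(c_j)\in[0,\infty)^m$. For such a function, Sion's minimax theorem~\cite{sion} allows us to exchange the maximum and the infimum:
\begin{equation}
  \label{eqn:minimax}
  \max_{(n_j)}\sum_{j=1}^mG_j(n_j)=\inf_{(c_j)}\Big\{k\max_{j\le m}r_j(c_j)+h\sum_{j=1}^mc_j\Big\}\ge\Psi_k(\ell).
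\end{equation}
To see the inequality, put $\rho=\max_jr_j(c_j)$. Then $c_j\ge c_\rho(jH)\ge c_\rho(u)$ for $u\le jh$, so $h\sum_jc_j\ge\int_0^\ell c_\rho$.

Fix a maximizer $(n_j)$. Give block $j\le m$ the length $\lfloor n_j\rfloor$ and the threshold $G_j(\lfloor n_j\rfloor)$. By Lemma~\ref{lem:block}, it passes with probability at least $e^{-h-\Lambda}=e^{-H}$ when active. Give block $m+1$ the remaining $s=\sum_j(n_j-\lfloor n_j\rfloor)\le m$ steps and the threshold $s\,b((m+1)H)$. It passes if all its outputs are $+$, which has probability at least $(T/3)^m\ge e^{-m\Lambda}$. These blocks form a staircase with spacing $H$.

\textbf{Marginal dominance.} Consider a step $i$ in block $j$, and let $u=jH$. For $0\le\eps<b(u)$, we have $\bar\del_i(\eps)\le e^{-u}<\del_{P_*|Q_*}(\eps)$. For $\eps\ge b(u)$, we have $\bar\del_i(\eps)=0$. The same argument with $a(u)$ proves~\eqref{eqn:mean_reverse} for $\eps\ge0$. By~\eqref{eqn:reversal}, this gives $\bar\del_i\le\del_{P_*|Q_*}$ at negative $\eps$ as well.

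\textbf{Total loss.} Since $r_j\le b((m+1)H)$, we have
\[
  G_j(n_j)\le G_j(\lfloor n_j\rfloor)+(n_j-\lfloor n_j\rfloor)\,b((m+1)H).
\]
By~\eqref{eqn:minimax}, the thresholds therefore add up to at least $\Psi_k(\ell)$. All blocks are active and pass with probability at least
\[
  e^{-(m+1)H-m\Lambda}=e^{-\ell-h-(2m+1)\Lambda}\ge\exp\big(-\ell-3\sqrt{\ell\Lambda}-3\Lambda\big).
\]
Applying~\eqref{eqn:tail} and Lemma~\ref{lem:complete} costs a further factor $\gamma T/8\ge\gamma e^{-\Lambda}$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the following characterization.

\begin{corollary}
\label{cor:tight}
Let the base pair, $k$, $\ell$ and $\gamma\in(0,1]$ vary in any way such that $\log(2k/(T\gamma))=o(\ell)$. Then
\begin{equation}
  \Psi_k\big((1-o(1))\ell\big)-\gamma\ \le\ \eps_k^*(e^{-\ell})\ \le\ \Psi_k\big((1+o(1))\ell\big)+\gamma.
\end{equation}
\end{corollary}

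\textbf{Curves vs.\ point guarantees.} Suppose that an accountant keeps only the two point guarantees $a(\ell)$ and $b(\ell)$, and composes them through the R\'enyi curve of randomized response. It reports
\begin{equation}
  \Pi_k(\ell):=\inf_{c\ge0}\{k\,r_{a(\ell),b(\ell)}(c)+\ell c\}=\inf_{\rho\ge0}\{k\rho+\ell\,c_\rho(\ell)\}.
\end{equation}
This needs the point guarantees to hold only on average. Indeed, the proof of Theorem~\ref{thm:upper} with the potential $W(x)=\min\{1,e^{x/c-\ell}\}$ has error at most $(2/T+2/\xi)e^{-\ell}$ per step, and gives $\del_{P|Q}(\Pi_k(\ell)+\gamma)\le5k^2e^{-\ell}/(T\gamma)$. The rest of the curve can at best square this $\del$.

\begin{corollary}
\label{cor:point}
We have $\Psi_k(\ell)\le\Pi_k(\ell)\le\Psi_k(2\ell)$. In the regime of Corollary~\ref{cor:tight}, some composition with exact marginals has $\del_{P|Q}(\Pi_k(\ell)-\gamma)\ge e^{-(2+o(1))\ell}$.
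\end{corollary}
\begin{proof}
By monotonicity, $\int_0^\ell c_\rho\le\ell\,c_\rho(\ell)\le\int_0^{2\ell}c_\rho$. Now apply Theorem~\ref{thm:lower} at $2\ell$.
\end{proof}

\section{Gaussian Marginals and the Region of Convergence}
\label{sec:gaussian}

The \emph{$\mu$-Gaussian pair} is $(\mathcal N(\mu,1),\mathcal N(0,1))$. Its loss has law $\mathcal N(\mu^2/2,\mu^2)$, and we denote its profile by $\del_\mu$. For this pair we can solve the problem in closed form and remove the condition $\ell\gg\log k$. Let
\begin{equation}
  \psi(c):=c-\log(1+c)\quad(c\ge0),\qquad C:=\psi^{-1}.
\end{equation}
The function $\psi$ is convex and increasing with $\psi(0)=0$. So $C$ is concave, and $C((1+\gamma)\tau)\le(1+\gamma)C(\tau)$. As $\tau\to0$, we have $C(\tau)\sim\sqrt{2\tau}$.

\begin{theorem}[Composition from Gaussian marginals]
\label{thm:gauss_upper}
Suppose that $\bar\del_i\le\del_{\mu_i}$ on $\R$ for each $i$, where $\mu_i>0$. Let $\tau=\sum_i\mu_i^2$ and $\gamma>0$, and put
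\[
  c=C((1+\gamma)\tau),\qquad B=2\sqrt{1+1/\gamma}\;e^{\max_i\mu_i^2/(8\gamma)}.
\]
Then $\Ren{1+1/c}{P}{Q}\le c\log B$, and hence $\del_{P|Q}(\eps)\le Be^{-\eps/c}$ for all $\eps$.
\end{theorem}

The proof needs one bound on the conditional moment generating functions, proved in Appendix~\ref{app:gaussian}.

\begin{lemma}
\label{lem:moment}
In the setting of Theorem~\ref{thm:gauss_upper}, let $s>0$ and $N\ge1$ satisfy $Ns(s+1)\le1/((1+\gamma)\mu_i^2)$. Then $M=\E[e^{sZ_i}\mid\theta]$ satisfies $\E M^N\le B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss_upper}]
Define $0=c_0<c_1<\dots<c_k=c$ by $\psi(c_i)-\psi(c_{i-1})=(1+\gamma)\mu_i^2$. We show by induction that $\E e^{S_i/c_i}\le B$. At step $i$, take $s=1/c_i$ and $N=c_i/(c_i-c_{i-1})$. Since $\psi'(c)=c/(1+c)$ and $\psi$ is convex,
\[
  Ns(s+1)=\frac{1}{\psi'(c_i)(c_i-c_{i-1})}\le\frac{1}{\psi(c_i)-\psi(c_{i-1})}=\frac{1}{(1+\gamma)\mu_i^2}.
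\]
So Lemma~\ref{lem:moment} applies. For $i=1$ we have $N=1$, and the claim follows. For $i\ge2$, H\"older's inequality with $1-1/N=c_{i-1}/c_i$ gives
\[
  \E e^{S_i/c_i}=\E\big[e^{S_{i-1}/c_i}M\big]\le\big(\E e^{S_{i-1}/c_{i-1}}\big)^{1-1/N}\big(\E M^N\big)^{1/N}\le B.
\]
The bound on the profile follows from~\eqref{eqn:tail} and Markov's inequality.
\end{proof}

\begin{theorem}[The constant is optimal]
\label{thm:gauss_lower}
Fix $\tau>0$, and let the base pair be $\mu$-Gaussian with $\mu^2=\tau/k$. If $\ell\to\infty$ and $\ell=o(k)$, then
\begin{equation}
  \eps_k^*(e^{-\ell})=(C(\tau)+o(1))\,\ell.
\end{equation}
The lower bound is attained by compositions with exact marginals.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:gauss_upper} gives $\eps_k^*(e^{-\ell})\le(1+\gamma)C(\tau)(\ell+O(1))$ for every fixed $\gamma>0$. For the lower bound, let $y=1+1/C(\tau)$ and $w(v)=v/(y-v)$. Direct integration gives
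\begin{align}
  \int_0^1\frac{v\dif v}{(y-v)^2}&=\frac1{y-1}-\log\frac{y}{y-1}=\tau,\label{eqn:time}\\
  \int_0^1\big(w(v)^2+2w(v)\big)\dif v&=\int_0^1\Big(\frac{y^2}{(y-v)^2}-1\Big)\dif v=\frac{1}{y-1}=C(\tau).\label{eqn:gain}
\end{align}
Fix an integer $m\ge2$ and $\beta\in(0,1)$. Put $h=\ell/(m+1)$, $x=\beta\sqrt{2h}$ and $v_j=j/m$. For $1\le j<m$, let block $j$ have the pair $\RR(a_j,a_j)$, the length $n_j$ and the threshold $t_j$, where
\[
  a_j=\beta\mu\sqrt{2jh},\qquad n_j=\Big\lfloor\frac{v_j}{m\mu^2(y-v_j)^2}\Big\rfloor,\qquad t_j=n_ja_j\tanh(a_j/2)+a_jx\sqrt{n_j}.
\]
The integrand in~\eqref{eqn:time} is increasing, so $\sum_jn_j\le\tau/\mu^2=k$. Any remaining steps are idle. Note that $a_j\to0$, $n_j=\Theta(k)$, $x\to\infty$ and $x=o(\sqrt k)$.

\textbf{Passing probability.} Write $n=n_j$ and $p=e^{a_j}/(1+e^{a_j})\to1/2$. An active block $j$ passes if it has at least $np+x\sqrt n/2$ outputs $+$. By Stirling's formula, the binomial mass at $0<i<n$ is at least $(2n)^{-1/2}e^{-n\,\mathrm{KL}(i/n\Vert p)}$. For each of the first $\lceil\sqrt n\,\rceil$ passing values of $i$, we have $n\,\mathrm{KL}(i/n\Vert p)=(1+o(1))x^2/2=(\beta^2+o(1))h$. Summing these masses shows that the block eventually passes with probability at least $e^{-h}$. So the blocks form a staircase with spacing $h$.

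\textbf{Marginal dominance.} Let $Z_*\sim\mathcal N(\mu^2/2,\mu^2)$. For large $h$,
\[
  \Pr[|Z_*|\ge a_j]\ge\Pr\big[\mathcal N(0,1)\ge\beta\sqrt{2jh}\big]\ge e^{-jh}.
\]
By Remark~\ref{rem:symmetric}(b), $\del_\mu$ is the average of the profiles of $\RR(|Z_*|,|Z_*|)$. The profile of $\RR(t,t)$ is pointwise non-decreasing in $t$. Hence $\del_\mu$ bounds the mean profile of a step that runs $\RR(a_j,a_j)$ with probability $e^{-jh}$ and is otherwise idle.

\textbf{Total loss.} We have $n_ja_j^2=(2+o(1))\beta^2h\,w(v_j)^2$, and so
\[
  t:=\sum_{j<m}t_j=(1+o(1))\,\frac{\beta^2\ell}{m+1}\sum_{j<m}\big(w(v_j)^2+2w(v_j)\big).
\]
All blocks are active and pass with probability at least $e^{-mh}=e^{h-\ell}$. By~\eqref{eqn:tail} and the symmetric case of Lemma~\ref{lem:complete}, some composition with exact marginals has $\del_{P|Q}(t-1)\ge e^{h-\ell}/4>e^{-\ell}$. Thus $\eps_k^*(e^{-\ell})\ge t-1$. Finally, let $\beta\to1$ and $m\to\infty$, and use~\eqref{eqn:gain}.
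\end{proof}

\textbf{Region of convergence.} Independent steps would give $\Ren{q}{P}{Q}=q\tau/2$ at every order. With the same marginals and arbitrary dependence, Theorem~\ref{thm:gauss_upper} bounds $\Ren{q}{P}{Q}$ uniformly in $k$ for each $1<q<1+1/C(\tau)$. For $q>1+1/C(\tau)$ there is no such bound, by Theorem~\ref{thm:gauss_lower} and the inequality $\E e^{(q-1)S_k}\ge e^{(q-1)\eps}\del_{P|Q}(\eps)$. For example, $C(1)\approx2.146$, so at $\tau=1$ the divergence of order $3/2$ is already unbounded.

\begin{remark}
\label{rem:frozen}
The analogue of the example in~\cite{fgl} draws one public magnitude $A\sim|Z_*|$ and runs $\RR(A,A)$ at all $k$ steps. It has exact marginals. By Remark~\ref{rem:symmetric}(c), it satisfies $\E e^{S_k/c}\le\E\exp(k(1+c)A^2/(2c^2))$, which is bounded in $k$ whenever $c^2>\tau(1+c)$. Its constant is therefore at most $(\tau+\sqrt{\tau^2+4\tau})/2$, and falls short of $C(\tau)$ by a factor of at least $\sqrt2-o(1)$ as $\tau\to0$. The staircase gains this factor by reacting to the loss already incurred.
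\end{remark}

\section{Asymmetry and Subsampling}
\label{sec:subsampling}

The formula for $\Psi_k$ uses the two directions of the profile separately. This matters under Poisson subsampling, where the loss is bounded below but has a long upper tail. A step of level $u$ then has variance of order $a(u)b(u)$, and only $b(u)$ keeps growing with the level.

\begin{theorem}[Subsampled Gaussian marginals]
\label{thm:subsampling}
Fix $\mu>0$, and let $\lambda=k^{-1/2}$, $P_*=(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(\mu,1)$ and $Q_*=\mathcal N(0,1)$. Suppose that $k\to\infty$, $\log k=o(\ell)$ and $\ell=o(\log^2k)$. Then
\begin{equation}
  \eps_k^*(e^{-\ell})=\exp\big((1+o(1))\,\mu\sqrt{2\ell}\big).
\end{equation}
If the base pair is replaced by its symmetrization, then $\eps_k^*(e^{-\ell})=\exp\big((2+o(1))\,\mu\sqrt{2\ell}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:subsampling}. For comparison, $\Ren{2}{P_*}{Q_*}=\log(1+\lambda^2(e^{\mu^2}-1))$. So if $(P_*,Q_*)$ dominates every step after every history, R\'enyi composition~\cite{mironov} gives $\eps\le\ell+e^{\mu^2}-1$. The standard analysis of DP-SGD has such a bound, because it clips gradients, and our examples do not affect it. They show that an average profile, however accurately it is measured, cannot be substituted for the worst-case profile in that analysis.

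\section{Conclusion}
\label{sec:conclusion}

We determined, to first order in $\log(1/\del)$, the best composition guarantee that follows from the marginal PLDs of adaptive steps. The product of Laplace transforms is replaced by a conversion whose R\'enyi order varies with the level, and staircase compositions attain it. Unlike the formula of~\cite{cjs} for product distributions, our result is not an identity. The general lower bound has an error term of order $\sqrt{\ell\Lambda}$ in the exponent, and the two general bounds need not match when $\del$ is only polynomially small in $k$. Section~\ref{sec:gaussian} covers that range for Gaussian marginals. For a general base pair it remains open.

\appendix
\section{Appendix}

\subsection{Deferred Proofs for Section~\ref{sec:composition}}
\label{app:composition}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\pi_i=P(A_i)$ and $\pi_i'=Q(A_i)\le\pi_i$. We first modify the composition so that the choice of pair at each step has the same law under both hypotheses.

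\textbf{Balancing.} A public coin selects one of three branches. With probability $T/4$, run the original composition. With probability $1/2$, run the following balancing branch. Its first step is the base pair. Let $F$ be the event that the loss of this step is negative, so that $Q_*(F)-P_*(F)=T$. For $i\ge2$, step $i$ runs $\RR(a_i,b_i)$ if $F$ occurs and a public coin of bias $(\pi_i-\pi_i')/2$ succeeds, and is idle otherwise. In the third branch, all steps are idle.

For $i\ge2$, the probabilities of running $\RR(a_i,b_i)$ under the two hypotheses are now
\[
  \frac T4\pi_i+\frac{P_*(F)}4(\pi_i-\pi_i')\qquad\text{and}\qquad\frac T4\pi_i'+\frac{Q_*(F)}4(\pi_i-\pi_i').
\]
These are equal, and they are at most $\pi_i$. Since an idle step has the smallest profile, the mean profile of step $i$ has not increased. The pair at step $1$ is chosen by public coins alone, and its mean profile is an average of functions bounded by $\del_{P_*|Q_*}$. So the new composition is marginally dominated. Its profile is the weighted average of the profiles of its branches, and is therefore at least $\frac T4\del_{P|Q}$.

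If $a_i=b_i$ for all $i$, use a fair public coin instead. One branch is the original composition. The other applies the same gating rule to the outputs with $+$ and $-$ exchanged. This exchange swaps the two distributions of $\RR(a_i,a_i)$, so step $i$ runs with probability $(\pi_i+\pi_i')/2\le\pi_i$ under both hypotheses. The profile is at least $\frac12\del_{P|Q}$.

\textbf{Filling in the marginals.} Let $J_i$ name the pair used at step $i$ of the balanced composition, and let $Y_i$ be its output. The label $J_i$ is determined by the coins and the earlier outputs, and it has the same law under both hypotheses. So the two laws of $(J_i,Y_i)$ form a pair whose profile is the mean profile of step $i$. By Theorem~\ref{thm:blackwell}, some kernel $K_i$ maps $P_*$ and $Q_*$ to these two laws.

Let step $i$ release one more output $X_i$. Under the first hypothesis, draw it from the conditional law of $X\sim P_*$ given $K_i(X)=(J_i,Y_i)$. Under the second, do the same with $X\sim Q_*$. Later steps ignore $X_i$. The two laws of $(X_i,J_i,Y_i)$ are then $P_*\otimes K_i$ and $Q_*\otimes K_i$, whose likelihood ratio is $P_*(X_i)/Q_*(X_i)$.

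Given the coins and the history, the law of $(X_i,Y_i)$ depends only on $J_i$, and $J_i$ has likelihood ratio $1$. The loss of the enlarged step is therefore $\log(P_*(X_i)/Q_*(X_i))$. As $X_i$ has law $P_*$ or $Q_*$ under the respective hypothesis, the marginals are exact. Deleting the outputs $X_i$ recovers the balanced composition, so the profile has not decreased.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The total loss equals $s_i=ib-(n-i)a$ with probability $w_i=\binom ni p^i(1-p)^{n-i}$. Let $t$ be the largest index with $w_t\ge e^{-h}/(n+1)$. It exists because the $n+1$ masses sum to $1$. If $t=n$, we are done, since $s_n=n\,r_{a,b}(0)$.

Otherwise $w_{t+1}<w_t$, so there is a $c>0$ with $w_{t+1}e^{s_{t+1}/c}=w_te^{s_t/c}$. The sequence $w_ie^{s_i/c}$ is log-concave, so these two equal consecutive terms are its largest. Therefore
\[
  e^{n\,r_{a,b}(c)/c}=\sum_{i=0}^nw_ie^{s_i/c}\le(n+1)\,w_{t+1}e^{s_{t+1}/c}<e^{-h+s_{t+1}/c}.
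\]
This gives $s_{t+1}>n\,r_{a,b}(c)+hc$. Finally,
\[
  w_{t+1}=w_t\,\frac{(n-t)p}{(t+1)(1-p)}\ge\frac{p\,w_t}{n}\ge\frac{pe^{-h}}{(n+1)^2}.\qedhere
\]
\end{proof}

\subsection{Deferred Proofs for Section~\ref{sec:gaussian}}
\label{app:gaussian}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Write $\mu=\mu_i$ and $\varphi(t)=\exp\big(t^2/(2(1+\gamma)\mu^2)\big)$. We first express $\varphi$ through profiles. Let $g(t)=e^t/(1+e^t)$. For $t,\eps\ge0$, the profile of $\RR(t,t)$ is
\[
  d_t(\eps)=\frac{[e^t-e^\eps]_+}{1+e^t}=(1+e^\eps)\,[g(t)-g(\eps)]_+.
\]
On $[1/2,1)$, the inverse $g^{-1}$ is non-negative, increasing and convex. So $\varphi\circ g^{-1}$ is increasing and convex there, and it equals $1$ at $1/2$. Writing it as $1$ plus a mixture of hinge functions gives a non-negative measure $\nu$ on $[0,\infty)$ with
\[
  \varphi(t)=1+\int d_t(\eps)\,\nu(\mathrm d\eps)\qquad\text{for all }t\ge0.
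\]
By Remark~\ref{rem:symmetric}(b), every symmetric, mutually absolutely continuous pair with loss $\hat Z$ and profile $\hat\del$ then satisfies
\begin{equation}
  \label{eqn:linear}
  \E\,\varphi(|\hat Z|)=1+\int\hat\del\dif\nu.
\end{equation}

Since $\del_\mu$ vanishes at $+\infty$, the hypothesis and~\eqref{eqn:mean_reverse} show that $(P_i^\theta,Q_i^\theta)$ is mutually absolutely continuous for almost every $\theta$. Fix such a $\theta$, and let $\hat Z$ be the loss of the symmetrization of this pair. By Theorem~\ref{thm:blackwell} and Remark~\ref{rem:symmetric},
\[
  M\le\E e^{s\hat Z}\le\E e^{s(s+1)\hat Z^2/2}.
\]
Jensen's inequality, the condition on $N$, and~\eqref{eqn:linear} now give
\[
  M^N\le\E\,\varphi(|\hat Z|)\le1+\int\big(\del_{P_i^\theta|Q_i^\theta}+\del_{Q_i^\theta|P_i^\theta}\big)\dif\nu.
\]
Average over $\theta$ using~\eqref{eqn:mean_reverse}, and apply~\eqref{eqn:linear} to the Gaussian pair, which is symmetric. With $Z_*\sim\mathcal N(\mu^2/2,\mu^2)$, we obtain
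\[
  \E M^N\le1+2\int\del_\mu\dif\nu\le2\,\E\,\varphi(|Z_*|)=2\sqrt{1+1/\gamma}\;e^{\mu^2/(8\gamma)}\le B.\qedhere
\]
\end{proof}

\subsection{Deferred Proofs for Section~\ref{sec:subsampling}}
\label{app:subsampling}

\begin{proof}[Proof of Theorem~\ref{thm:subsampling}]
We first estimate $\Psi_k$ when the steps are small. Let $0<a,b\le1$. Under $Q$, the likelihood ratio of $\RR(a,b)$ has mean $1$ and variance $(e^b-1)(1-e^{-a})\le2ab$. Hence $r_{a,b}(1)\le2ab$. The function $v\log v$ has second derivative at least $e^{-b}$ on $(0,e^b]$, so for every $c\ge0$,
\[
  r_{a,b}(c)\ge\mathrm{KL}(P\Vert Q)\ge\tfrac12e^{-b}(e^b-1)(1-e^{-a})\ge ab/8.
\]
Suppose that $u\ge1$ and $a(u),b(u)\le1$. Taking $\rho=2a(u)b(u)$ makes $c_\rho\le1$ on $[0,u]$. Conversely, if $\int_0^uc_\rho$ is finite, then so is $c_\rho(u-1)$, which forces $\rho\ge a(u-1)b(u-1)/8$. Thus
\begin{equation}
  \label{eqn:small}
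  \tfrac18\,k\,a(u-1)\,b(u-1)\le\Psi_k(u)\le2k\,a(u)\,b(u)+u.
\end{equation}

For the subsampled Gaussian pair, $T=\lambda\del_\mu(0)=\Theta(\lambda)$. Let $u=(1+o(1))\ell$. Since $P_*\ge(1-\lambda)Q_*$, we have $a(u)\le-\log(1-\lambda)$. Together with~\eqref{eqn:floor}, this gives $a(u)=\Theta(\lambda)$. In the other direction, the subsampling identity (\cite{bbg}; see also~\cite[Theorem~5.1]{cjs}) states that
\[
  \del_{P_*|Q_*}\big(\log(1+\lambda(e^t-1))\big)=\lambda\,\del_\mu(t).
\]
By~\eqref{eqn:tail}, $\log\del_\mu(t)=-(1+o(1))t^2/(2\mu^2)$ as $t\to\infty$. Because $\log(1/\lambda)=o(\ell)$, the solution of $\lambda\del_\mu(t)=e^{-u}$ is $t=(1+o(1))\mu\sqrt{2\ell}$. Because $\sqrt\ell=o(\log k)$, we have $\lambda e^t\to0$. Therefore
\[
  b(u)=\lambda\exp\big((1+o(1))\mu\sqrt{2\ell}\big)\to0.
\]
As $k\lambda^2=1$, equation~\eqref{eqn:small} gives $\Psi_k(u)=\exp((1+o(1))\mu\sqrt{2\ell})$ for every $u=(1+o(1))\ell$. Corollary~\ref{cor:tight} with $\gamma=1$ proves the first claim.

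Symmetrization preserves $T$ and mutual absolute continuity. It replaces both $a(u)$ and $b(u)$ by their maximum, which is eventually $b(u)$. So~\eqref{eqn:small} now gives $\Psi_k(u)=\exp((2+o(1))\mu\sqrt{2\ell})$, and the second claim follows in the same way.
\end{proof}

\end{document}
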